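# Which Training-Free Metrics Determine Trained Performance? A Complete Hierarchy for Cell-Based Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free *neural architecture search* (NAS) compares architectures through metrics computed at initialization. Its guarantees are mostly one-sided bounds in the kernel regime. They leave open *(a)* which metrics suffice to determine the trained test error, *(b)* which metrics are necessary, and *(c)* how much each one matters. We answer these questions for residual stacks of $N$ copies of a smooth cell of any topology and fixed width, trained by a fixed number of clipped gradient steps. We define a family of gradient-based metrics of a single cell, graded by a number $c$ of outputs and a number $e$ of gradients. For residual scale $N^{\beta-1}$ with $0<\beta\le 1/2$, a metric of type $(c,e)$ affects the test error at exactly the order $N^{1-c(1-\beta)-e\beta}$. The first metric on which two cells differ bounds their gap on every task, and either cell beats the other by that order on some task. At $\beta=0$, no metric built from derivatives at initialization suffices. We also find the exact order at which wide and deep cells separate, and obtain a *hybrid NAS* method whose shortlist does not depend on the task.

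## 1 Introduction

Training every candidate in a search space is expensive, so many NAS algorithms score untrained networks instead [2–6]. Shu et al. [1] gave a common analysis of several gradient-based scores. They bounded these scores by the trace of the *neural tangent kernel* (NTK) [7] and derived a generalization bound from the trace and the condition number. They also related the condition number to topology, and combined the scores with a few training runs.

Three questions remain. Firstly, an upper bound on two test errors does not compare them. To replace training by a list of metrics, one needs to know that architectures with close metrics perform alike, including when the NTK changes during training. Secondly, existing metrics carry complementary information [8], and there is no criterion for when a list is complete. Thirdly, nothing specifies how to weigh, for example, the mean of the NTK against its fluctuations or against curvature.

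We settle these questions for cell-based search, in which one cell is repeated $N$ times. Our main result (Corollary 1) is the identity

$$
\sup\big\{r:\ \text{the test errors of }\mathcal A,\mathcal B\text{ differ by }O(N^{-r})\text{ on every task}\big\}
=\min\big\{c(1-\beta)+e\beta-1\big\},
$$

where the minimum runs over the types $(c,e)$ of the metrics on which the cells $\mathcal A$ and $\mathcal B$ differ. The left side concerns nonlinear training of deep networks on all tasks. The right side is computed from one untrained copy of each cell, without data.

We prove sufficiency of the metrics in Sec. 4.2 and necessity in Sec. 4.3. We then apply the result to topology (Sec. 4.4) and to hybrid search (Sec. 5).

## 2 Related Works

**Training-free NAS.** Proposed metrics use activation patterns [2], pruning scores [3], and the condition number, trace or mean of a gradient Gram matrix [4–6]. The generalization analysis of [1] requires the network to stay near its linearization. Mok et al. [9] observed that NAS architectures often violate this requirement.

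**Deep residual networks.** Yang et al. [10] and Bordelon et al. [11] studied training with residual scale $N^{-1/2}$ at infinite width, and Yao et al. [12] proved convergence rates for one-layer blocks. In this scaling each block becomes linear in its parameters although the network does not [10, 13].

The closest result to ours is due to Chizat [14]. At fixed width and for $0<\beta<1/2$, he shows that the trained network is within $O(N^{-\beta}+N^{\beta-1/2})$ of an ODE with linearized blocks. This already identifies the mean NTK of the block as the leading statistic in that range. He also treats $\beta=0$, where the blocks remain nonlinear. Our result concerns expected test errors. It includes the endpoint $\beta=1/2$, holds to all orders, and has a matching converse for every pair of cells.

**Techniques.** Our metrics extend the neural tangent hierarchy [15]; related contractions appear in expansions in inverse width [16]. We replace one layer at a time by Lindeberg's method [17], which Chaintron et al. [18] also propagate through training, coordinate by coordinate. The stopping argument in Lemma A.1 adapts the greedy partitions of Cass et al. [19]. Recovering iterated derivatives from the response to chosen inputs is a classical idea in control theory [20].

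## 3 Notations and Backgrounds

### 3.1 Cells, Networks and Tasks

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. A *cell* $\mathcal A$ consists of a smooth map $F(z;\theta)\in\mathbb R^d$, with $z\in\mathbb B$, and a law for the initial parameter $\theta^0$. The dimension of $\theta$ may vary between cells. Throughout, we assume that the search space has constants $K_0,K_1,\dots$ such that every cell satisfies two conditions.

- **Centering.** $\mathbb E F(z;\theta^0)=0$ for all $z$.
- **Regularity.** There is a 1-Lipschitz function $b(\theta)\ge1$ such that, for every $j$, we have $\mathbb E\,b(\theta^0)^j\le K_j$, and the derivatives of $F$ of orders $0,\dots,j$ have operator norm at most $K_jb(\theta)^{K_j}$.

These conditions hold, with $b=1+|\theta|$, for any finite family of Gaussian-initialized cells that end in a linear layer. The cells may contain linear maps, convolutions, average pooling, skip connections, attention, and activations such as GELU or tanh.

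A cell is *symmetric* if some orthogonal map of its parameters preserves the initial law and changes the sign of $F$. The cells just listed are symmetric.

Let $\operatorname{LN}(h)=h/\sqrt{1+|h|^2}$. The network stacks $N$ independently initialized copies of the cell:

$$
h_0=x,\qquad h_k=h_{k-1}+s\,F(\operatorname{LN}(h_{k-1});\theta_k),\qquad k=1,\dots,N. \tag{1}
$$

The loss $\ell(h_N,w,y)$ depends on the label $y$ and on trainable head parameters $w$. It is smooth, and each of its derivatives grows at most polynomially. The main example is the square loss $\frac12|H(h_N,w)-y|^2$ with a head $H$.

Let $g_k=\partial\ell/\partial h_k$ be the back-propagated signal. On minibatches $S_0,\dots,S_{T-1}$, training performs

$$
\theta_k\leftarrow\theta_k-\frac{u\,\eta_t}{|S_t|}\sum_{(x,y)\in S_t}\partial_\theta F(\operatorname{LN}(h_{k-1});\theta_k)^{\top}\chi(g_k),
\qquad
w\leftarrow w-\frac{\eta_t'}{|S_t|}\sum_{(x,y)\in S_t}\nabla_w\ell . \tag{2}
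$$

The clipping map $\chi$ is smooth and bounded, with bounded derivatives. It equals the identity on a ball whose radius is at least 1 and may be arbitrarily large. Without clipping, (2) is SGD with learning rate $\eta_tu/s$ in the cells. We use the scaling

$$
s=\sigma N^{\beta-1},\qquad u=N^{-\beta},\qquad 0<\beta\le\tfrac12,\quad 0<\sigma\le1. \tag{3}
$$

The case $\beta=1/2$ is the depth scaling of [10, 11].

A *task* specifies $\sigma$, $\chi$, $\ell$, the initial head, the minibatches, the rates $\eta_t,\eta_t'\ge0$, and a compactly supported test distribution. None of these depends on $N$. We write $\mathcal L_N(\mathcal A)$ for the test loss after training, averaged over initialization.

These networks are not in the kernel regime. For example, take $d=1$, $\theta^0=0$, and $F(\operatorname{LN}(h);\theta)=\theta h$ on a large interval. The NTK of the network, multiplied by $u/s$, is then $(\sigma+o(1))h_N(x)h_N(x')$. It changes by a constant factor whenever the predictions do.

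### 3.2 Gradient-Based Training-Free Metrics

A *probe* is a pair $q=(z,p)\in\mathbb B\times\mathbb B$ of a location and a direction. Put $F_q(\theta)=p^\top F(z;\theta)$, and let $\nabla$ act on $\theta$. An *expression* $G$ is obtained from the constant 1 by finitely many of the following operations, each using new probes:

$$
\text{output: } G\mapsto F_q\,G,\qquad\quad
\text{gradient: } G\mapsto\nabla^jG\,[\nabla F_{q_1},\dots,\nabla F_{q_j}]\quad(j\ge1). \tag{4}
$$

We write $D_q$ for the gradient operation with $j=1$. An expression has *type* $(c,e)$ if its output operations use $c$ probes and its gradient operations use $e$ probes. Its *metric* is

$$
\mathcal M_G(\mathcal A)=\mathbb E\,G(\theta^0),
$$

which is a function of the $c+e$ probes. It can be estimated by automatic differentiation of a single cell.

Metrics with $c=0$ or of type $(1,0)$ are the same for all cells. Sums and minima over types therefore run over $c\ge1$, $c+e\ge2$. Each type has finitely many expressions. Define

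$$
\Delta_{c,e}(\mathcal A,\mathcal B)=\max_{G\text{ of type }(c,e)}\ \max_{|\alpha|\le2c}\ \sup_{\text{probes}}\big|\partial^\alpha\big(\mathcal M_G(\mathcal A)-\mathcal M_G(\mathcal B)\big)\big|,
$$

where $\partial^\alpha$ differentiates in the probe locations. The *exponent* of a type is

$$
\omega(c,e)=c(1-\beta)+e\beta-1\ \ge 0 .
$$

Only finitely many types have exponent below any given number.

## 4 Theoretical Analyses of Training-Free NAS

### 4.1 Connections among Training-Free Metrics

Familiar statistics, evaluated on one cell and averaged over initialization, occupy the first levels of the hierarchy.

| Type | Statistic | Exponent |
|---|---|---|
| $(1,1)$ | mean NTK $\mathbb E\,\nabla F_q^\top\nabla F_{q'}$, including its trace and its average entry | $0$ |
| $(2,0)$ | output covariance $\mathbb E\,F_qF_{q'}$ | $1-2\beta$ |
| $(1,2)$ | gradient–Hessian–gradient products | $\beta$ |
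| $(1,3)$ | next curvature terms, such as $\mathbb E\,D_q^3F_q$ | $2\beta$ |
| $(2,2)$ | second moments of NTK entries | $1$ |

The last row follows from the product rule:
$$(D_{q_1}F_{q_2})(D_{q_3}F_{q_4})=D_{q_1}(F_{q_2}D_{q_3}F_{q_4})-F_{q_2}D_{q_1}D_{q_3}F_{q_4}.$$
For symmetric cells, all metrics with $c+e$ odd vanish.

For the square loss, the squared gradient norm combines types $(c,1)$ with $c\le3$. The SNIP and GraSP scores of [1] contain $\theta^0$ itself. In general they therefore depend on the origin of the parameter space, which has no effect on (2). For cells that are homogeneous in $\theta$, Euler's identity reduces them, before absolute values are taken, to types $(c,0)$ and $(c,1)$ respectively.

### 4.2 A Two-Sided Bound Induced by Training-Free Metrics

Our first theorem shows that the metrics determine the test error to any polynomial accuracy.

**Theorem 1 (Sufficiency).** *For every task and every $r>0$ there is a constant $K$ such that, for all $N$ and all cells $\mathcal A,\mathcal B$,*

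$$
|\mathcal L_N(\mathcal A)-\mathcal L_N(\mathcal B)|\le K\sum_{\omega(c,e)<r}N^{-\omega(c,e)}\,\Delta_{c,e}(\mathcal A,\mathcal B)+KN^{-r}.
$$

*The constant depends on the search space only through $d$ and the regularity constants.*

The proof is in Appendix A.3. The constant is uniform over data in a bounded set, so the bound can also be averaged over randomly sampled minibatches. For symmetric cells, taking $r=2\beta$ gives

$$
|\mathcal L_N(\mathcal A)-\mathcal L_N(\mathcal B)|\le K\big(\Delta_{1,1}+N^{2\beta-1}\Delta_{2,0}+N^{-2\beta}\big).
$$

Thus at $\beta=1/2$, two kernels of the untrained cell fix the trained test error up to $O(1/N)$.

### 4.3 Exact Guarantees for Training-Free NAS

Theorem 1 leaves open whether some metrics are redundant, or act more weakly than their exponents suggest. Neither happens. Define

$$
\omega^*(\mathcal A,\mathcal B)=\min\{\omega(c,e):\Delta_{c,e}(\mathcal A,\mathcal B)>0\},\qquad\min\varnothing=\infty .
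$$

**Theorem 2 (Necessity).** *Suppose $\omega^*=\omega^*(\mathcal A,\mathcal B)<\infty$. There are a task, with the square loss and a polynomial head, and a constant $C>0$ such that*

$$
\mathcal L_N(\mathcal A)-\mathcal L_N(\mathcal B)\ge C N^{-\omega^*}\qquad\text{for all large }N.
$$

*If the minimum defining $\omega^*$ is attained by a type with $c=1$, the head can be the identity.*

The proof is in Appendix A.4. Together the two theorems give our main result.

**Corollary 1.** *Let $r>0$. We have $\mathcal L_N(\mathcal A)-\mathcal L_N(\mathcal B)=O(N^{-r})$ on every task if and only if $\mathcal A$ and $\mathcal B$ agree on all metrics with $\omega(c,e)<r$.*

Theorem 2 is symmetric in the two cells, so either can be made the winner. The metrics determine the order of the possible gap, but its sign depends on the task. This supports calibrating training-free scores with training runs, as proposed in [1].

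The condition $\beta>0$ cannot be removed.

**Proposition 1.** *For $\beta=0$, there are two cells that coincide in a neighborhood of their common initialization, and a task on which their test errors differ by at least $1/2$ for every $N$.*

*Proof.* Let $d=1$ and $\theta^0=0$. Take $F_{\mathcal A}=\theta$. Let $F_{\mathcal B}$ be a smooth, compactly supported function of $\theta$ that equals $\theta$ on $[-1,1]$ and is bounded by 2. Train and test on $(x,y)=(0,3)$, using the square loss, the identity head, $\sigma=\eta_0=T=1$, and clipping radius 3. Every $\theta_k$ moves to 3. The first network then outputs 3, and the second outputs at most 2. ∎

### 4.4 Connection to Architecture Topology

Shu et al. [1] compared a wide linear architecture with a deep one. Their preference for the wide one rests on its NTK being deterministic, while that of the deep one fluctuates. We determine what remains of the difference when such cells are stacked.

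Consider a directed acyclic graph with one source and one sink, and an independent standard Gaussian $d\times d$ matrix on each edge. For a source-to-sink path $\pi$, let $W_\pi$ be the product of its matrices, each divided by $\sqrt d$. A *linear cell* is

$$
F(z;\theta)=\sum_\pi a_\pi W_\pi z,\qquad a_\pi>0 .
$$

Put $P_0=\sum_\pi a_\pi^2$ and $P_1=\sum_\pi a_\pi^2|\pi|$, where $|\pi|$ is the number of edges. A *matched wide cell* is $\sqrt{P_1/(Ld)}\sum_{i=1}^LW^{(i)}z$, for any $L\ge1$, with independent $\mathcal N(0,P_0/P_1)$ entries.

**Theorem 3.** *(a) If a linear cell has a path with at least two edges, then it and its matched wide cell have $\omega^*=2\beta$.*

*(b) For every integer $j\ge1$, there are two linear cells on the same graph with $\omega^*=2j\beta$.*

*In both cases the minimum is attained with $c=1$.*

The proof is in Appendix A.5. By part (a), a linear topology acts at leading order only through the two path sums $P_0$ and $P_1$. Its remaining effect has exact order $N^{-2\beta}$ and can favor either cell. Curvature already produces this effect. NTK fluctuations enter at order $N^{-1}$, which is smaller unless $\beta=1/2$. Part (b) shows that infinitely many levels of the hierarchy occur even among linear cells.

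## 5 Hybrid Neural Architecture Search

Fix $r>0$. Let $\mathcal M(\mathcal A)$ be the list of metrics with exponent below $r$, normed so that

$$
\|\mathcal M(\mathcal A)-\mathcal M(\mathcal B)\|=\sum_{\omega(c,e)<r}N^{-\omega(c,e)}\Delta_{c,e}(\mathcal A,\mathcal B).
$$

Following the hybrid principle of [1], we use the metrics to decide which candidates to train.

> **Algorithm 1.** Input: a finite pool $\mathcal P$ and a tolerance $\delta>0$.
> 1. Estimate $\mathcal M(\mathcal A)$ for each $\mathcal A\in\mathcal P$ from untrained cells.
> 2. Scan the pool. Add a cell to the shortlist if its estimate is farther than $3\delta$ from those of all cells already listed.
> 3. Estimate $\mathcal L_N$ on the shortlist by training and validation. Return the best cell $\widehat{\mathcal A}$.

**Corollary 2.** *Suppose the errors in steps 1 and 3 are at most $\delta$ and $\varepsilon$. Then the size of the shortlist is bounded independently of $|\mathcal P|$ and $N$, and*

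$$
\mathcal L_N(\widehat{\mathcal A})\le\min_{\mathcal A\in\mathcal P}\mathcal L_N(\mathcal A)+K(5\delta+N^{-r})+2\varepsilon .
$$

*Proof.* The true metrics of listed cells are $\delta$-separated. Their derivatives of each order are uniformly bounded and $N^{-\omega(c,e)}\le1$, so the Arzelà–Ascoli theorem bounds their number. The best cell in $\mathcal P$ is within true distance $5\delta$ of a listed cell. Now apply Theorem 1. ∎

The first two steps use no data. One shortlist therefore serves all tasks, with only $K$ depending on the task.

## 6 Conclusion & Discussion

For deep stacks of smooth cells, we have *(a)* given a family of training-free metrics that determines the trained test error to every polynomial order, *(b)* shown that a difference in any of them is visible on some task, and *(c)* found the exact order at which each acts.

The results have several limits. The dimension and the number of steps are fixed, and the constants may grow rapidly with both. The proofs use clipping and smoothness, so they do not cover ReLU. The tasks in Theorem 2 use chosen minibatches, a chosen test point and a small multiplier $\sigma$, so a particular natural dataset may be insensitive to some metrics. We report no experiments. Measuring which levels of the hierarchy matter at practical depths is a natural next step.

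## Appendix A: Proofs

Below, $K$ denotes a constant that may change from line to line. It may depend on $d$, $\beta$, the regularity constants, the task apart from $\sigma$, and the fixed integers in each statement. It never depends on $N$, $\sigma$ or the choice of cells.

A nonnegative random variable is *moderate* if each of its moments is bounded by such a constant. Fixed sums and products of moderate variables are moderate. We write $\|\cdot\|_n$ for the supremum of the derivatives of orders $0,\dots,n$. By (3),

$$
su=\sigma/N,\qquad Ns^2\le\sigma^2,\qquad s\le u\le1,\qquad Ns^cu^e=\sigma^cN^{-\omega(c,e)}. \tag{5}
$$

### A.1 Stability of Deep Stacks

Training makes the layers dependent. We therefore bound the network uniformly over all parameters that training can reach.

A *mixed stack* has at most $N$ independently initialized layers with scales (3), each with its own cell $F_k$. Put $b_k=b(\theta_k^0)$, write $\theta_k=\theta_k^0+u\zeta_k$, and define

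$$
|\zeta|_m=\max_k|\zeta_k|/b_k^m,\qquad
\Gamma_k(h,\zeta)=h+sF_k(\operatorname{LN}(h);\theta_k^0+u\zeta_k).
$$

Composing in $h$ with a common $\zeta$, let

$$
W_{n,m}=\max_{j\le k}\|\Gamma_k\circ\dots\circ\Gamma_j-\mathrm{id}\|_n .
$$

The norm is taken over $h\in\mathbb R^d$ and $|\zeta|_m\le m$. Derivatives are joint in $(h,\zeta)$ and are measured with respect to $|h|+|\zeta|_m$.

**Lemma A.1.** *For all integers $n,m\ge1$, $W_{n,m}$ is moderate. Each of its moments tends to 0 as $\sigma\to0$, uniformly in $N$ and in the mixed stack.*

*Proof.* Let $E_k(h,\zeta)=\Gamma_k(h,\zeta)-\Gamma_k(h,0)$, and fix an integer $l>n+1+d/2$. By regularity, for $B_k=Kb_k^K$,

$$
\|F_k(\cdot;\theta_k^0)\|_l\le B_k,\qquad\|\Gamma_k-\mathrm{id}\|_n\le sB_k,\qquad\|E_k\|_n\le suB_k=\sigma B_k/N. \tag{6}
$$

In the last bound, the factor $u$ comes either from a derivative in $\zeta$ or from the mean value theorem.

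*Step 1: untrained layers.* Fix a starting index $j$. Let $\varphi_k$ be the composition of layers $j+1,\dots,k$ at $\zeta=0$, with $\varphi_j=\mathrm{id}$.

For $\xi=(v,t)$ on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ and $U\in\mathbb R^d$ with $|U|\le1/2$, put

$$
\Pi(\xi,U)=\frac{v+tU}{|(v+tU,t)|}\in\mathbb B .
$$

The denominator is at least $1/2$, so $\Pi$ is smooth. The map $\xi(h)=(h,1)/|(h,1)|$ has bounded derivatives, and $\Pi(\xi(h),U)=\operatorname{LN}(h+U)$. Define functions on the sphere by

$$
U_j=0,\qquad U_k(\xi)=U_{k-1}(\xi)+sF_k\big(\Pi(\xi,U_{k-1}(\xi));\theta_k^0\big),
$$

for as long as $\sup|U_{k-1}|\le1/2$. Then $\varphi_k(h)=h+U_k(\xi(h))$.

By Sobolev embedding, there is $\varepsilon_0>0$ such that $\|U\|_{H^l(\mathbb S^d)}\le\varepsilon_0\delta$ implies $\sup|U|\le\delta/2$ and $\|U\circ\xi\|_{n+1}\le\delta/2$. We also use Moser's composition estimate [21]: for uniformly bounded $U$, the $H^l$ norm of $\xi\mapsto f(\xi,U(\xi))$ is at most $K\|f\|_l(1+\|U\|_{H^l})$.

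Let $0<\delta\le1$, and stop $U_k$ when its $H^l$ norm first exceeds $\varepsilon_0\delta$. By centering and independence, the stopped process is a martingale in $H^l$. By Moser's estimate, its increments have norm at most $KsB_k$. Orthogonality of the increments and Markov's inequality give

$$
\mathbb P(\text{the process stops within }i\text{ layers})\le Kis^2/\delta^2. \tag{7}
$$

*Step 2: perturbed layers.* Suppose that, on an interval of layers beginning at $j+1$, we have $\|\varphi_k-\mathrm{id}\|_{n+1}\le\delta/2$ and $\sum_k\|E_k\|_n\le\delta\le1$. We claim that every composition of consecutive layers in this interval is within $K\delta$ of the identity in $\|\cdot\|_n$.

Each $\varphi_k$ is a diffeomorphism with $\|\varphi_k^{-1}-\mathrm{id}\|_{n+1}\le K\delta$. Writing $E=E_k(\varphi_{k-1}(h),\zeta)$, we have

$$
\varphi_k^{-1}\circ\Gamma_k\circ\varphi_{k-1}=\mathrm{id}+\widetilde E_k,\qquad
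\widetilde E_k=\int_0^1(\partial\varphi_k^{-1})(\varphi_k(h)+\tau E)\,E\,d\tau .
$$

Hence $\|\widetilde E_k\|_n\le K\|E_k\|_n$.

Now compose the maps $\mathrm{id}+\widetilde E_k$ one at a time. At layer $k$, a derivative of a given order changes by at most $K\|E_k\|_n$ times the sum of its own norm and a polynomial in the derivatives of lower positive order. Induction on the order and the discrete Grönwall inequality show that the composition stays within $K\delta$ of the identity. The claim follows from

$$
\Gamma_k\circ\dots\circ\Gamma_i=\varphi_k\circ(\mathrm{id}+\widetilde E_k)\circ\dots\circ(\mathrm{id}+\widetilde E_i)\circ\varphi_{i-1}^{-1}.
$$

*Step 3: a partition of the stack.* Start at $j=0$. Call $k$ a *closing layer* if it is the first index at which $\|U_k\|_{H^l}>\varepsilon_0$ or $\sum_{i=j+1}^kB_i>N$. Then restart with $j=k$. Let $\nu$ be the number of closing layers.

By (7) and Markov's inequality, given the past, the waiting time $\tau$ for the next closing layer satisfies $\mathbb P(\tau\le i)\le Ki/N$. Here $\tau=\infty$ if there is no further closing layer. Thus the conditional expectation of $\exp(-\lambda\tau/N)$ is at most $K/\lambda$ for every $\lambda>0$. The finite waiting times sum to at most $N$, so

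$$
\mathbb P(\nu\ge i)\le\exp(\lambda)\,(K/\lambda)^i .
$$

Since $\lambda$ is arbitrary, every exponential moment of $\nu$ is bounded.

Apply Step 2 with $\delta=1$ between closing layers, and apply (6) to the closing layers themselves. The chain rule gives

$$
W_{n,m}\le\Big(K^{2\nu+1}\prod_k\max\{1,B_k/\sqrt N\}\Big)^n .
$$

The factors in the product are independent, and $\mathbb E\max\{1,B_k/\sqrt N\}^a\le1+\mathbb EB_k^a/N$ for $a\ge2$. So the product is moderate, and hence so is $W_{n,m}$.

*Step 4: small $\sigma$.* Take $\delta=\sqrt\sigma$. By (5)–(7) and Markov's inequality, Step 2 applies to the whole stack with probability at least $1-K\sqrt\sigma$. On that event $W_{n,m}\le K\sqrt\sigma$. On its complement, use the Cauchy–Schwarz inequality and Step 3. ∎

### A.2 The Effect of One Cell

Fix one test example, and insert an extra layer, called the *slot*, anywhere in a mixed stack. At a step $t<T$, each example in $S_t$ visits the slot. At step $T$, the test example visits it.

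On each visit, the rest of the network needs only a vector $v$ and a matrix $J$ from the slot. The forward pass sends $h$ to $h+v$. The backward pass sends $g$ to $(I+J\,\partial\!\operatorname{LN}(h))^\top g$.

Let $V_t$ list the pairs $(v,J)$ at step $t$, and regard $V=(V_0,\dots,V_T)$ as a free variable. Its dimension does not depend on $N$. Running (2) on the head and the other layers defines:

- the normalized inputs $Z_{t,i}(V_{<t})\in\mathbb B$ to the slot;
- the bounded signals $P_{t,i}(V_{\le t})=-\eta_t\chi(g)/|S_t|$, where $g$ is the signal at the output of the slot;
- the test loss $\Psi(V)$.

We call $\mathcal E=(Z,P,\Psi)$ the *environment*. It does not depend on the cell in the slot. Let $\mathcal E^0$ be the deterministic environment of a stack with no other layers.

**Lemma A.2.** *For each $n$, the derivatives of $\mathcal E$ of orders $0,\dots,n$ at $V$ are at most $W(1+|V|)^K$, with $W$ moderate. As $\sigma\to0$, their values at $V=0$ converge to those of $\mathcal E^0$ in every $L^a$ with $a<\infty$, uniformly in $N$, the stack and the position of the slot.*

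*Proof.* Since $\chi$ is bounded, (2) and regularity give

$$
|\zeta_k^{t+1}|\le|\zeta_k^t|+K(b_k+|\zeta_k^t|)^K. \tag{8}
$$

So there is a constant $m_0$ with $|\zeta^t(V)|_{m_0}\le m_0$ for all $V$ and all $t\le T$.

Call a function of $V$ *controlled* if its derivatives of orders $0,\dots,n$ satisfy a bound of the stated form. We show by induction that $w^t$ is controlled, and that $\zeta^t$ is controlled in $|\cdot|_{m_t}$ for some constant $m_t\ge m_0$. Both are constant at $t=0$.

At step $t$, each hidden state is obtained from the input by at most two compositions of consecutive layers and a translation by $v$. Each back-propagated signal is obtained from $\nabla_h\ell$ using at most two Jacobians of such compositions and the matrix $I+J\,\partial\!\operatorname{LN}$. By the chain rule and the bound on $W_{n+1,m_t}$, all these states and signals are controlled, with one bound for all layers.

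Differentiating (2) now shows that $w^{t+1}$ is controlled. It also bounds the derivatives of $\zeta_k^{t+1}$ by $W(1+|V|)^Kb_k^K$. Increasing $m_{t+1}$ absorbs the last factor and completes the induction. In particular, $Z$, $P$ and $\Psi$ are controlled.

For the second claim, consider the maps computed by the layers before and after the slot, evaluated at $\zeta^t(V)$. Each differs from the identity by a function of $(h,V)$. The derivatives of this function at $V=0$, up to order $n+1$, are at most $W_{n+1,m}$ times a moderate variable, for a constant $m$.

The environment is built from these maps and their Jacobians by a fixed number of smooth operations with polynomially growing derivatives. Replacing the maps by the identity gives $\mathcal E^0$. By the mean value theorem, the derivatives of $\mathcal E-\mathcal E^0$ at 0 are therefore at most $W_{n+1,m}$ times a moderate variable. Lemma A.1 and Hölder's inequality finish the proof. ∎

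Now put a cell $\mathcal A$ in the slot, with an independent initial parameter $\vartheta^0$ and its own scales $(s',u')\in[0,1]^2$. The other layers keep the scales $(s,u)$. Training becomes

$$
V_t=s'\big((F,\partial_zF)(Z_{t,i};\vartheta^t)\big)_i,\qquad
\vartheta^{t+1}=\vartheta^t+u'\sum_i\partial_\theta F(Z_{t,i};\vartheta^t)^\top P_{t,i}. \tag{9}
$$

Let $\Phi_{\mathcal A}(s',u')=\Psi(V)$ be the resulting test loss. Let $\lambda_{c,e}$ be the Taylor coefficient of $s'^cu'^e$ in $\mathbb E\Phi_{\mathcal A}-\mathbb E\Phi_{\mathcal B}$ at the origin. Let $\lambda^0_{c,e}$ be the same coefficient in the environment $\mathcal E^0$.

**Lemma A.3.** *For every $n$,*

$$
\mathbb E\Phi_{\mathcal A}(s,u)-\mathbb E\Phi_{\mathcal B}(s,u)=\sum_{c\ge1,\ 2\le c+e\le n}s^cu^e\lambda_{c,e}+R,\qquad|R|\le Ku^{n+1}.
$$

*Moreover, $|\lambda_{c,e}|\le K\Delta_{c,e}(\mathcal A,\mathcal B)$. As $\sigma\to0$, $\lambda_{c,e}\to\lambda^0_{c,e}$ uniformly in $N$, the stack and the position of the slot.*

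*Proof.* As in (8), both $|\vartheta^t-\vartheta^0|$ and $|V|$ are at most $Kb(\vartheta^0)^K$. Differentiate the finitely many steps of (9) and use Lemma A.2. This bounds the derivatives of $\Phi$ up to order $n+1$ on $[0,1]^2$ by a moderate variable. We may therefore differentiate under the expectation. Taylor's theorem and $s\le u$ give the bound on $R$.

It remains to identify the coefficients. Let $Q_t(V_{<t},\vartheta)$ be the final test loss when (9) is started at step $t$ from parameter $\vartheta$ and history $V_{<t}$. Then $Q_{T+1}=\Psi$ and $\Phi=Q_0(\vartheta^0)$. Also,

$$
\widetilde Q_t(V_{\le t},\vartheta)=Q_{t+1}\Big(V_{\le t},\ \vartheta+u'\sum_i\partial_\theta F(Z_{t,i};\vartheta)^\top P_{t,i}\Big), \tag{10}
$$

$$
Q_t(V_{<t},\vartheta)=\widetilde Q_t\Big(V_{<t},\ s'\big((F,\partial_zF)(Z_{t,i};\vartheta)\big)_i,\ \vartheta\Big), \tag{11}
$$

with no update in (10) when $t=T$.

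We claim that the coefficient of $s'^cu'^e$ in $Q_t$ is a finite sum of terms

$$
Y\cdot(\partial^\alpha G)(\vartheta),\qquad G\text{ of type }(c,e),\quad|\alpha|\le2c. \tag{12}
$$

Here $Y$ is a polynomial in $\mathcal E$ and its derivatives at $(V_{<t},0)$. The probe directions are coordinate vectors, and the probe locations are among the $Z_{t',i}$, evaluated at $(V_{<t},0)$. The list of terms does not depend on the cell or on the environment.

The claim holds for $Q_{T+1}$, with $G=1$ and $Y=\Psi$. We proceed by backward induction.

First expand (10) in $u'$. The term with $u'^j$ applies $\nabla^j$ to a term (12) and contracts it with $j$ probe gradients. Since $Y$ and the locations depend only on $V$, this is the gradient operation (4) applied to $G$, with entries of $P$ absorbed into $Y$. It commutes with $\partial^\alpha$, because each new probe has its own location variable. It raises $e$ by $j$.

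Next expand (11) in $s'$. The term with $s'^j$ takes $j$ derivatives in $V_t$ at $V_t=0$. These act on $Y$ and on the locations, and they leave the type unchanged. It then multiplies by $j$ entries of $F$ or $\partial_zF$. These are $j$ output operations, each with at most one location derivative. So $c$ increases by $j$ and $|\alpha|$ by at most $2j$. This proves the claim.

Since $\vartheta^0$ is independent of $\mathcal E$, we conclude that $\lambda_{c,e}$ is a finite sum of terms

$$
\mathbb E\Big[Y\cdot\partial^\alpha\big(\mathcal M_G(\mathcal A)-\mathcal M_G(\mathcal B)\big)\Big],
$$

with $Y$ and the locations evaluated at $V=0$. These terms vanish for $c=0$ and for type $(1,0)$. By Lemma A.2, $|Y|$ is moderate, which gives $|\lambda_{c,e}|\le K\Delta_{c,e}$.

By the same lemma, $Y$ and the locations converge in every $L^a$ to their values for $\mathcal E^0$. The functions $\partial^\alpha\mathcal M_G$ are uniformly bounded and Lipschitz, so $\lambda_{c,e}\to\lambda_{c,e}^0$. ∎

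### A.3 Proof of Theorem 1

The constants above are uniform over data in a bounded set. It therefore suffices to treat one test example and then integrate.

Replace the $N$ copies of $\mathcal B$ by $\mathcal A$ one at a time. The $k$th replacement compares two cells in a slot whose environment has $N-1$ layers. Write $\lambda^{(k)}_{c,e}$ for its coefficients. Summing Lemma A.3 over $k$ and using (5) gives

$$
\mathcal L_N(\mathcal A)-\mathcal L_N(\mathcal B)=\sum_{c+e\le n}\sigma^cN^{-\omega(c,e)}\cdot\frac1N\sum_{k=1}^N\lambda_{c,e}^{(k)}+O\big(N^{1-(n+1)\beta}\big). \tag{13}
$$

Choose $n$ with $(n+1)\beta\ge r+1$. Bound the terms with $\omega(c,e)<r$ using $|\lambda^{(k)}_{c,e}|\le K\Delta_{c,e}$. The other terms are $O(N^{-r})$, since $\Delta_{c,e}\le K$. ∎

### A.4 Proof of Theorem 2

Among the types with $\Delta_{c,e}>0$ and $\omega(c,e)=\omega^*$, choose the one with the smallest $c$. Choose an expression $G$ of this type and probes at which $\mathcal M_G(\mathcal A)\ne\mathcal M_G(\mathcal B)$. By continuity, we may take every location in the open ball, so that it equals $\operatorname{LN}(x)$ for some $x$.

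Read the operations of $G$ from the outermost to the innermost. In that order, denote the output probes by $q_j=(\operatorname{LN}(x_j),p_j)$ for $j\le c$. Denote the gradient probes by $\bar q_i=(\operatorname{LN}(\bar x_i),\bar p_i)$ for $i\le e$.

**The task.** Use the square loss with the head

$$
H(h,w)=\Big(h,\ \big(w_ja_j(h)\big)_{j\le c},\ \prod_{j\le c}w_j\Big),\qquad a_j(h)=p_j^\top(h-x_j),\qquad w^0=0 .
$$

Fix numbers $\gamma_1,\dots,\gamma_e\in[0,1]$, and fix $\rho>0$ with $\rho\,a_i(x_j)^2<1$ for all $i,j\le c$. Each operation becomes one training step.

- For a gradient operation, the minibatch has one example for each of its probes $\bar q_i$. The input is $\bar x_i$ and the label is $(\bar x_i+\gamma_i\bar p_i,0,0)$. The rates are $\eta_t=|S_t|$ and $\eta_t'=0$.
- For the $j$th output operation, taken at step $t_j$, the minibatch is the single input $x_j$ with label $(x_j,\mathbf 1_j,0)$. Here $\mathbf 1_j$ is the $j$th coordinate vector. The rates are $\eta_t=0$ and $\eta_t'=\rho$.

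The test input is 0 and its label is $(0,0,\mu)$. The test loss is thus $\frac12|H|^2-\mu\prod_jw_j+\frac12\mu^2$.

**The coefficient in $\mathcal E^0$.** In this environment, $h=x+s'F(\operatorname{LN}(x);\vartheta)$. The coordinate $w_j$ remains zero until step $t_j$, when it becomes $\rho s'F_{q_j}(\vartheta^{t_j})$. At that step, each $w_i$ with $i<j$ is multiplied by $1-\rho a_i(x_j)^2+O(s')$. The last component of $H$ contributes nothing to these updates, because $w_j=0$ just before them.

In particular, $w=O(s')$ throughout. At a gradient step, $\nabla_h\ell=-\gamma_i\bar p_i+O(s')$, and the leading term is not clipped. Consequently, at the end of training,

$$
\prod_jw_j=C_0\,s'^c\prod_jF_{q_j}(\bar\vartheta^{t_j})+O(s'^{c+1}),
$$

where $C_0>0$ is deterministic and independent of the cell and of $\gamma$. The path $\bar\vartheta$ starts at $\vartheta^0$. It moves only at gradient steps, where

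$$
\bar\vartheta\leftarrow\bar\vartheta+u'\sum_i\gamma_i\nabla F_{\bar q_i}(\bar\vartheta),
$$

with the sum taken over the probes of that step.

The coefficient of $u'^e$ in $\prod_jF_{q_j}(\bar\vartheta^{t_j})$ is a homogeneous polynomial of degree $e$ in $\gamma$. We claim that its coefficient of $\gamma_1\cdots\gamma_e$ is $G(\vartheta^0)$. To see this, process the steps backward. An output step multiplies by $F_{q_j}$. At a gradient step, differentiating once in each of its variables $u'\gamma_i$ at zero performs the gradient operation in (4).

Taking expectations and subtracting, we obtain

$$
\lambda_{c,e}^0=A_0(\gamma)-\mu A_1(\gamma),
$$

where neither $A_0$ nor $A_1$ depends on $\mu$. The function $A_1$ is a polynomial whose coefficient of $\gamma_1\cdots\gamma_e$ is $C_0(\mathcal M_G(\mathcal A)-\mathcal M_G(\mathcal B))\neq0$. Choose $\gamma$ with $A_1(\gamma)\ne0$, and then choose $\mu$ so that $\lambda^0_{c,e}=1$.

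If $c=1$, the output operation is the innermost one, since otherwise $G=0$. In this case we can use the identity head. Keep only the gradient steps, with labels $\bar x_i+\gamma_i\bar p_i$, and test on $(x_1,x_1+\mu p_1)$. The coefficient of $s'$ in the test loss is $-\mu F_{q_1}(\bar\vartheta^T)$, and the same argument gives $\lambda^0_{1,e}=1$.

**The deep network.** Apply (13) with $n\ge c+e$ and $(n+1)\beta>\omega^*+1$. Types with exponent below $\omega^*$ contribute zero. Types with larger exponent, and the remainder, contribute $o(N^{-\omega^*})$.

Since $\beta>0$, a type is determined by its exponent and its number of outputs. Any other contributing type with exponent $\omega^*$ therefore has at least $c+1$ outputs. Hence

$$
\liminf_{N\to\infty}N^{\omega^*}\big(\mathcal L_N(\mathcal A)-\mathcal L_N(\mathcal B)\big)\ge\sigma^c\inf_{N,k}\lambda_{c,e}^{(k)}-K\sigma^{c+1}.
$$

By Lemma A.3, the infimum tends to 1 as $\sigma\to0$. For a small enough fixed $\sigma$, the right side is at least $\sigma^c/2$. ∎

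### A.5 Proof of Theorem 3

Changing the sign of the matrices entering the sink shows that linear cells are symmetric. Matched wide cells are symmetric as well. So all metrics with $c+e$ odd vanish. Since $\beta\le1-\beta$, we also have

$$
c+e\ge2j+2\quad\Longrightarrow\quad\omega(c,e)\ge\omega(1,2j+1)=2j\beta. \tag{14}
$$

**Part (a).** Let $q=(z,p)$ and $q'=(z',p')$. Two distinct paths have distinct edge sets. Their cross terms in $\mathbb EF_qF_{q'}$ and $\mathbb E\nabla F_q^\top\nabla F_{q'}$ vanish, because some centered matrix occurs exactly once.

Integrate one matrix at a time, using $\mathbb EW^\top W=\mathbb EWW^\top=dI$. A path $\pi$ contributes $a_\pi^2(z^\top z')(p^\top p')/d$ to the covariance. It contributes the same amount to the NTK for each of its edges. Thus

$$
\mathbb EF_qF_{q'}=\frac{P_0}d(z^\top z')(p^\top p'),\qquad
\mathbb E\nabla F_q^\top\nabla F_{q'}=\frac{P_1}d(z^\top z')(p^\top p').
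$$

The matched wide cell has the same two kernels, so all metrics with $c+e\le3$ agree.

Now take $z=p=\mathbf 1_1$ and consider the expression of type $(1,3)$

$$
D_q^3F_q=2\nabla^3F_q[\nabla F_q,\nabla F_q,\nabla F_q]+4|\nabla^2F_q\nabla F_q|^2 .
$$

It vanishes for the wide cell, which is linear in its parameters.

For the other cell, $F_q$ is a polynomial of degree at least two with nonnegative coefficients. Monomials in independent standard Gaussians have nonnegative means, so the first term has nonnegative mean. The polynomial $|\nabla F_q|^2$ is not constant, so $\nabla^2F_q\nabla F_q=\frac12\nabla|\nabla F_q|^2$ is not identically zero. The second term therefore has positive mean. Hence $\Delta_{1,3}>0$, and (14) gives $\omega^*=2\beta$.

**Part (b).** Consider $j+1$ parallel paths of length two:

$$
F=\sum_{i=1}^{j+1}a_iW_i'W_iz/d .
$$

A metric of type $(c,e)$ is a symmetric homogeneous polynomial of degree $c+e$ in the $a_i$, and it is even in each of them. If $c+e\le2j+1$, it therefore depends only on the power sums $\sum_ia_i^{2k}$ with $k\le j$.

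For a single branch $f=p^\top W'Wz/d$, direct differentiation gives

$$
D_qf=\frac{|p|^2|Wz|^2+|z|^2|W'^\top p|^2}{d^2},\qquad D_q^2f=\frac{4|p|^2|z|^2}{d^2}f .
$$

The branches have disjoint parameters, so for unit vectors $z$ and $p$,

$$
\mathbb E\,D_q^{2j+1}F_q=\frac2d\Big(\frac4{d^2}\Big)^j\sum_ia_i^{2j+2}.
$$

Take a monic polynomial with $j+1$ distinct positive roots, and perturb its constant term slightly. Use the two sets of roots as the values $a_i^2$ of two cells. By Newton's identities, their first $j$ power sums agree and the next one differs. The cells thus agree on all types with $c+e\le2j+1$ and differ on type $(1,2j+1)$. By (14), $\omega^*=2j\beta$. ∎
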